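# On the near-optimality of steepest descent and regularized Newton methods for deterministic local minimization in three variables

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We prove that every deterministic algorithm, even one using exact derivatives of all orders, may need $\Omega(\epsilon^{-3/2}/\log^4(1/\epsilon))$ evaluations to find an approximate second-order critical point of a function of three variables that is bounded below and has a Lipschitz continuous Hessian. In two variables, $O(\epsilon^{-1})$ evaluations suffice. Cubic regularization is therefore optimal for this task among deterministic methods, up to a logarithmic factor, exactly when there are at least three variables. The same threshold holds for regularization methods of every higher order. It also holds for steepest descent and first-order critical points, on functions that are bounded below and whose Hessian is bounded above. First-order criticality in three variables under two-sided Lipschitz conditions is left open.

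## 1 Introduction

Our subject is the number of evaluations needed to find an approximate local solution of

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is smooth and possibly nonconvex. We start from the origin, use the Euclidean norm and normalize all problem constants to one.

The classical analysis of steepest descent uses only the following assumption.

**AS.1** $f$ is twice continuously differentiable, $f(0)-\inf f\le1$ and $\nabla^2f(x)\preceq I$ for all $x$.

A unit step then reduces $f$ by at least $\frac12\|\nabla f\|^2$, so that

$$\|\nabla f(x)\|\le\epsilon \tag{1.2}$$

is reached in $O(\epsilon^{-2})$ evaluations (Nesterov, 2004). Regularization methods of order $p\ge2$ rely instead on

**AS.$p$** $f(0)-\inf f\le 1$, and the $p$-th derivative of $f$ is Lipschitz continuous with constant one.

In $O(\epsilon^{-(p+1)/p})$ evaluations they find a point satisfying

$$\|\nabla f(x)\|\le\epsilon\quad\text{and}\quad\lambda_{\min}(\nabla^2f(x))\ge-\epsilon^{(p-1)/p}. \tag{1.3}$$

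The case $p=2$ is the cubic regularization of Newton's method, or ARC (Nesterov and Polyak, 2006). For general $p$, see Cartis, Gould and Toint (2017).

Cartis, Gould and Toint (2009) showed, with examples in one and two variables, that steepest descent and Newton's method may need nearly $\epsilon^{-2}$ evaluations, and ARC nearly $\epsilon^{-3/2}$. They asked whether any second-order method can do better than ARC. Carmon, Duchi, Hinder and Sidford (2020) proved that none can when $n$ grows polynomially with $1/\epsilon$.

The question is more delicate for fixed $n$, because a method may enclose a descent path instead of following it. For Lipschitz continuous gradients, this gives (1.2) in $O(\log(1/\epsilon))$ evaluations on the line (Chewi, Bubeck and Salim, 2023) and $O(\epsilon^{-1})$ in the plane (Hollender and Zampetakis, 2023). Such trapping methods go back to Vavasis (1993) and Bubeck and Mikulincer (2024). Zhou, Sugiyama and Suzuki (2026) study them under higher-order smoothness, and the preprint arXiv:2612.44190 considers first-order criticality on a box with a second-order oracle.

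The closest work is by Ou, Paudice and Wang (2027). For Lipschitz continuous gradients and each fixed $n\ge4$, they prove that deterministic methods need $\epsilon^{-2}$ evaluations, up to logarithmic factors, to reach (1.2). Zhou, Liu and Suzuki (2026) obtain this without logarithms for $n\ge7$. For $n=3$, Ou et al. obtain the exponent $(\sqrt{17}-1)/2\approx1.56$ and leave open whether the true exponent is two.

We determine the critical dimension for the two problems stated above. A *method* is any deterministic rule that chooses $x_k$ from the values and all existing derivatives of $f$ at $x_1,\dots,x_{k-1}$. Its cost is the first $k$ at which the termination test holds. For small $\epsilon$, the least worst-case cost obeys the following bounds.

| Assumption and test | $n\le2$ | $n\ge3$ |
|---|---|---|
| AS.1 and (1.2) | $O(\epsilon^{-1})$ | $\Omega(\epsilon^{-2}/\log^4(1/\epsilon))$ |
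| AS.$p$ and (1.3), $p\ge2$ | $O(\epsilon^{-1})$ | $\Omega(\epsilon^{-(p+1)/p}/\log^4(1/\epsilon))$ |

The lower bounds are our main results. It suffices to prove them for $n=3$, since unused variables can be added. They do not fully answer the question of Ou et al., because AS.1 is one-sided and (1.3) is stronger than (1.2). They do show that a polynomially faster method for that question must sometimes stop at points of strongly negative curvature.

The role of the dimension can be seen informally. Scale the tolerance and the curvature to one, so that following a descent path for a distance $R$ costs about $R$ evaluations. Sealing a sphere of radius $R$ against that path needs a grid of spacing $\sqrt R$, hence $R^{(n-1)/2}$ evaluations. The costs coincide when $n=3$, and we show that the path can then escape at all scales simultaneously.

Section 2 constructs the escaping path. Sections 3 and 4 derive the two lower bounds from it, and Section 5 treats the plane. Section 6 discusses what remains open.

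## 2 A descent path that cannot be trapped

Fix integers $m\ge1$ and $L\ge2$, and let $N=2^L$. We play a game in $\mathbb R^3$ with rounds $k=1,\dots,N-1$ and a parameter $r\ge1$ chosen below. In round $k$, an opponent names a point $x_k$. We reply with a function $F_k$ and a point $v_k$, the *tip*. The opponent then *pins* at most $m$ points, each at distance at least $r$ from $v_k$. We want four properties.

**P1** $F_k\le F_i$ for $i<k$, with equality at every point pinned in round $i$.

**P2** $\|x_k-v_k\|\ge3r$.

**P3** $F_k-\|\cdot\|^2$ is concave and nonpositive, and
$$-t_k\le F_k(z)\le-t_k+\|z-v_k\|^2\quad\text{for all }z,$$
where $0\le t_k\le C_mNL^4$ and $C_m$ depends only on $m$.

**P4** If $\|z-v_k\|\ge\frac12$, there is a $g$ with $\|g\|\ge\frac12$ such that
$$F_k(z+w)\le F_k(z)+g^Tw+\|w\|^2\quad\text{for all }w. \tag{2.1}$$

Hiding a descent path from an algorithm is an idea of Vavasis (1993). Our game resembles the angel and devil game (see Bollobás and Leader, 2006), and our random paths are in the spirit of the unpredictable paths of Benjamini, Pemantle and Peres (1998). Probability serves only to show that a suitable reply always exists.

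In this section, $C$ denotes absolute constants. We set
$$\sigma=AL,\qquad r=\sigma^2,\qquad \ell=\sigma^3,$$
where $A\ge14$ will depend only on $m$. We write $y=(t,u)\in\mathbb R\times\mathbb R^2$ and call $t=t(y)$ the *height* of $y$.

### 2.1 The paths

A dyadic interval is a set $\{i2^j,\dots,(i+1)2^j-1\}\subseteq\{0,\dots,N-1\}$. To each such $I$ we attach an *offset*
$$\xi_I\in[0,\ell|I|/4]^2,\qquad\text{with }\xi_I=0\text{ if }0\in I.$$
Let $I_k$ be the largest dyadic interval starting at $k$. Define

$$t_0=0,\qquad t_k=t_{k-1}+\ell|I_k|,\qquad u_k=\sum_{I\ni k}\xi_I,\qquad v_k=(t_k,u_k). \tag{2.2}$$

A *path* is the polygonal line through $v_0=0,v_1,\dots,v_{N-1}$ for some choice of offsets.

Only intervals of size at most $|I_k|$ contribute to $u_k-u_{k-1}$. Summing over their sizes gives $\|u_k-u_{k-1}\|\le\ell|I_k|$, so every path is the graph of a $1$-Lipschitz function of the height. Counting the indices with each value of $|I_k|$ also gives

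$$|t_i-t_j|\le\tfrac12\ell|I|L\quad\text{for }i,j\text{ in a dyadic interval }I. \tag{2.3}$$

For $I=\{a,\dots,b\}$, let $\gamma_I$ be the arc of the path from $v_a$ to $v_{b+1}$, or to $v_b$ if $b=N-1$.

In round $k$ we fix the offsets of all intervals starting at $k$, which determines $v_k$. We write $\mathbb P_k$ for the law under which the offsets still free after round $k$ are independent and uniform.

### 2.2 The functions

A point $z$ pinned in round $i$ is recorded as the *pin* $(z,\phi)$, where $\phi=F_i(z)$. This pin *blocks* $y$ if

$$\|z-y\|^2-t(y)<\phi. \tag{2.4}$$

Our choice in round $k$ is *legal* if P2 holds and no point of $[v_{k-1},v_k]$ is blocked by a pin from an earlier round. After a legal choice we create two kinds of *seeds* $(y,h)\in\mathbb R^3\times\mathbb R$.

- *Trail seeds* are the pairs $(y,-t(y))$ with $y\in[v_{k-1},v_k]$.
- *Floor seeds* are the pairs $(y,t(y)-2t_k)$ with $t(y)\ge t_k$ such that some path consistent with the fixed offsets goes from $v_k$ to $y$ without meeting a blocked point.

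Floor seeds are also created in a preliminary round $0$, which has no pins. The seeds created up to round $k$ form a compact set $Y_k$, and we put

$$F_k(z)=\min_{(y,h)\in Y_k}\big[h+\|z-y\|^2\big]. \tag{2.5}$$

Suppose that all our choices are legal. Every new seed has $h\ge-t(y)$ and is unblocked, so $h+\|z-y\|^2\ge\phi$ for every earlier pin. This proves P1.

Every seed in $Y_k$ has $h\ge-t_k$, and both $(0,0)$ and $(v_k,-t_k)$ are seeds. Moreover, $F_k-\|\cdot\|^2$ is a minimum of affine functions. With (2.3), this proves P3.

For P4, let $(y,h)$ attain the minimum in (2.5). Then $g=2(z-y)$ satisfies (2.1). If this seed is $(v_k,-t_k)$, then $\|g\|\ge1$. Otherwise, move forwards along the trail or backwards along the floor. This produces seeds $(y+sd,h-s)$ for small $s>0$, with $\|d\|\le\sqrt2$. Minimality gives $g^Td\le-1$, and hence $\|g\|\ge1/\sqrt2$.

It remains to show that we can always play legally. The floor is what makes this possible. If $y$ carries a floor seed from round $a$, then every pin from round $a$ or later satisfies

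$$\|z-y\|^2-t(y)\ge\phi-2\big(t(y)-t_a\big). \tag{2.6}$$

The left-hand side equals $\|y-c\|^2$ plus a constant, where $c=z+(\frac12,0,0)$. Comparing with (2.4), the pin can block such points only inside a spherical shell.

### 2.3 Few paths graze a shell

**Lemma 2.1.** *Consider piecewise linear arcs*
$$y_\xi(t)=\big(t,\,u(t)+\omega(t)\xi\big),\qquad t\in[t',t''],$$
*where $\frac12\le\omega\le1$ and $\xi$ is uniform in a square of side $W$. Suppose that every arc has slope at most one. Given $c\in\mathbb R^3$, put $\mu(\xi)=\min_t\|c-y_\xi(t)\|^2$. Then, for all $R,\Gamma>0$,*
$$\mathbb P\big[R^2-\Gamma\le\mu(\xi)<R^2\big]\le C\,\Gamma/W^2 .$$

*Proof.* Let $E$ be the set of $\xi$ in this event. We show that its area is at most $C\Gamma$.

Let $t_*$ be the point of $[t',t'']$ nearest to $t(c)$. For $\xi\in E$, the slope bound places the last two coordinates of $y_\xi(t_*)$ within $2R$ of those of $c$. Thus $E$ lies in a disc of radius $4R$. This settles the case $R^2\le1000\Gamma$, so assume the contrary.

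The $\xi\in E$ for which the minimum is attained at an endpoint lie in two annuli, each of area at most $4\pi\Gamma$.

For any other $\xi\in E$, write $c-y_\xi(t)=(d_0,d)$ at an interior minimizer $t$. Moving $t$ towards $t(c)$ cannot reduce the distance, so the slope bound gives $\|d\|\ge|d_0|$. Hence one of the four signed coordinate vectors $e$ of $\mathbb R^2$ satisfies
$$d^Te\ge\tfrac12\sqrt{\mu(\xi)}\ge R/3.$$
Let $E_e$ be the corresponding subset of $E$. For $\xi\in E_e$ and $0<\tau\le R/3$,
$$\mu(\xi+\tau e)<R^2-\omega(t)\tau\big(\tfrac23R-\tau\big)\le R^2-\tfrac16\tau R .$$
Therefore $\xi+\tau e\notin E$ whenever $6\Gamma/R\le\tau\le R/3$.

On a line parallel to $e$, each interval of length $R/3$ consequently meets $E_e$ in a set of diameter at most $6\Gamma/R$. The area of $E_e$ is thus at most $8R\cdot24\cdot6\Gamma/R$. $\square$

### 2.4 The strategy

Define the *risk* after our choice in round $k$ by
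$$\pi_k=\mathbb P_k\big[\gamma_{I_k}\text{ contains a point blocked by a pin from a round before }k\big].$$
Clearly $\pi_0=0$. Suppose that the rounds before $k$ have been played legally. We estimate the average new risk and then the probability of an illegal choice.

**The new risk.** Write $J=I_k=\{k,\dots,b\}$ and $a=k-|J|$. Then $\{a,\dots,b\}$ is a dyadic interval contained in $I_a$.

The arc $\gamma_J$ depends only on offsets of intervals that meet $\{k,\dots,b+1\}$. Such an interval either starts at $k$ or later, or strictly contains $J$ and so starts no later than $a$. Hence $\gamma_J$ has the same law under $\mathbb P_a$ and $\mathbb P_{k-1}$.

Call a realization of $\gamma_J$ *covered* if it belongs to some path that is consistent with round $a$ and whose arc $\gamma_{I_a}$ is not blocked by any pin from a round before $a$. This property depends only on $\gamma_J$. By the equality of laws,

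$$\mathbb P_{k-1}[\gamma_J\text{ is not covered}]\le\pi_a. \tag{2.7}$$

Every point of a covered arc carries a floor seed from round $a$. Only the pins from rounds $a,\dots,k-1$ can block such an arc. There are at most $m|J|$ of them, and each satisfies (2.6) along the arc. Fix one of these pins. We split $\gamma_J$ into pieces and apply Lemma 2.1 to each, conditioning on all offsets but one.

If $b<N-1$, the last segment of $\gamma_J$ has height $\ell|I'|$, where $I'=I_{b+1}$ and $|I'|\ge2|J|$. The first piece is the part of $\gamma_J$ up to height $t_b+\ell|J|$. There, $\xi_J$ enters with a weight in $[\frac12,1]$. By (2.3) and (2.6), we may take
$$W=\ell|J|/4,\qquad\Gamma=4\ell|J|L.$$

The other pieces, if any, have heights in $t_b+[S/2,S]$ for $S=2\ell|J|,4\ell|J|,\dots,\ell|I'|$. There, the vector $S\xi_{I'}/(\ell|I'|)$ enters with a weight in $[\frac12,1]$. We may take
$$W=S/4,\qquad\Gamma=2(\ell|J|L+S).$$

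Summing over the pieces, the probability that $\gamma_J$ is covered and blocked by the given pin is at most $CL/(\ell|J|)$. Summing over the pins and using (2.7), we obtain

$$\mathbb E_{k-1}[\pi_k]\le\pi_a+CmL/\ell. \tag{2.8}$$

**Illegal choices.** Condition on all offsets except $\xi_J$. The segment $[v_{k-1},v_k]$ is then
$$y(s)=v_{k-1}+s(1,w),\qquad0\le s\le\ell|J|,$$
where $\|w\|\le1$ and $w$ is uniform in a square of side $\frac14$. In particular, P2 fails with probability at most $Cr^2/\ell^2\le C/\sigma$.

This segment lies in $\gamma_{I_{k-1}}$. The unconditional probability that a pin from a round before $k-1$ blocks it is therefore at most $\pi_{k-1}$. If no such pin does, all its points carry floor seeds from round $k-1$. For a pin $(z,\phi)$ from that round, (2.6) then gives

$$Q(s):=\|z-y(s)\|^2-t(y(s))-\phi\ge-2s\qquad(0\le s\le\ell|J|). \tag{2.9}$$

The pin blocks the segment if $Q(s)<0$ for some $s$.

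For $s\ge\sigma$, apply Lemma 2.1 on the intervals $[S/2,S]$, where $S=2^{-i}\ell|J|\ge\sigma$, with $W=S/4$ and $\Gamma=2S$. The probabilities sum to at most $C/\sigma$.

For $s\le\sigma$, write
$$Q(s)=Q(0)+\beta s+(1+\|w\|^2)s^2,\qquad\beta=2(v_{k-1}-z)^T(1,w)-1 .$$
Since $Q(0)\ge0$, blocking forces $\beta<0$ and $Q(0)<|\beta|\sigma$. Then (2.9) gives
$$-4\sigma\le Q(2\sigma)\le-|\beta|\sigma+8\sigma^2,$$
so $|\beta|\le12\sigma$. Writing $v_{k-1}-z=(d_0,d)$, we get $|d_0+d^Tw|\le7\sigma$. Since $\|v_{k-1}-z\|\ge\sigma^2$ and $\sigma\ge14$, this requires $\|d\|\ge\sigma^2/4$. Thus $w$ lies in a fixed strip of width at most $56/\sigma$, which has probability at most $C/\sigma$.

Altogether,

$$\mathbb P_{k-1}[\text{the choice in round }k\text{ is illegal}]\le\pi_{k-1}+Cm/\sigma. \tag{2.10}$$

**The induction.** Let $C$ be valid in both (2.8) and (2.10), and take $A=\max(14,8Cm)$. Then
$$Cm/\sigma\le\frac1{8L},\qquad\eta:=CmL/\ell\le\frac1{8L^2}.$$
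Let $\nu(k)$ be the number of ones in the binary expansion of $k$. We claim that we can play legally while maintaining

$$\pi_k\le\eta\,\nu(k)\Big(1-\frac1{2L}\Big)^{-\nu(k)}\le2L\eta\le\frac1{4L}. \tag{2.11}$$

If this holds before round $k$, then (2.10) shows that legal choices have probability at least $1-1/(2L)$. By (2.8), one of them satisfies
$$\pi_k\le\frac{\pi_a+\eta}{1-1/(2L)}.$$
Since $\nu(a)=\nu(k)-1$, this gives (2.11). The risk thus accumulates over at most $L$ scales, although there are $N$ rounds. We have proved the following.

**Proposition 2.2.** *For all $m\ge1$ and $L\ge2$, there is a strategy that achieves P1–P4 against every opponent.*

## 3 No deterministic method is much faster than steepest descent

Given a method on $\mathbb R^3$, we may assume that $x_1=0$, at the cost of one evaluation. Play the game with $m=1$, letting the method name $x_k$ and pinning that point. By P2 and P4, there is a $g_k$ with $\|g_k\|\ge\frac12$ that satisfies (2.1) at $x_k$. We answer with the value and derivatives at $x_k$ of
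$$q_k(x)=F_k(x_k)+g_k^T(x-x_k)+2\|x-x_k\|^2 .$$
If the point has been evaluated before, we reuse its earlier quadratic.

We must exhibit one smooth function that gives all these answers. Put $F=F_{N-1}$. By P1 and (2.1),
$$q_k(x)\ge F(x)+\|x-x_k\|^2,\qquad q_k(x_k)=F(x_k).$$
Hence $q=\min_kq_k$ is at least $F$ everywhere, and coincides with $q_k$ in a neighbourhood of $x_k$. Moreover, $q-2\|\cdot\|^2$ is concave.

Convolve $q$ with a radial mollifier of sufficiently small support. Near every $x_k$ this adds the same small constant, which we subtract. The resulting $C^\infty$ function $f$ reproduces every answer and satisfies
$$\nabla^2f\preceq4I,\qquad f(0)-\inf f\le C_1NL^4+1,\qquad\|\nabla f(x_k)\|\ge\tfrac12 .$$

Finally, let $\hat f(x)=\frac14b^2f(x/b)$ with $b=9\epsilon$. This scaling is known in advance, so the construction can be applied to the correspondingly scaled method. Then $\nabla^2\hat f\preceq I$, and every evaluated gradient has norm greater than $\epsilon$. Taking for $N$ the largest power of two with $\frac14b^2(C_1NL^4+1)\le1$ gives our first result.

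**Theorem 3.1.** *There are constants $c,\epsilon_0>0$ with the following property. For every $\epsilon\in(0,\epsilon_0]$ and every deterministic method, there is a $C^\infty$ function on $\mathbb R^3$ satisfying AS.1 on which the method needs at least*
$$\frac{c\,\epsilon^{-2}}{\log^4(1/\epsilon)}$$
*evaluations to reach (1.2).*

The method sees the identity Hessian at every evaluated point, as in the steepest descent example of Cartis et al. (2009). Elsewhere the Hessian may have very negative eigenvalues. The next section removes this feature.

## 4 No deterministic method is much faster than ARC

We now want bounds on all derivatives of order at least two that are independent of $N$. We round the concave ridges of $F_k$ by the sup-convolution of Lasry and Lions (1986), and then mollify. The ridges may become saddle points, but we show that they do not become approximate minimizers.

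Let $\delta\in(0,1/40]$ be an absolute constant to be chosen, put $K=\delta^{-2}$, and define

$$G_k(x)=\max_z\big[F_k(z)-K\|z-x\|^2\big]. \tag{4.1}$$

By P3, the maximizer $z_k(x)$ is unique, $G_k\ge-t_k$ and $G_k(0)\le0$.

The function $G_k+K\|\cdot\|^2$ is a maximum of affine functions, hence convex. The function $G_k-2\|\cdot\|^2$ is concave, because
$$\big(F_k(z)-\|z\|^2\big)+\big(\|z\|^2-K\|z-x\|^2-2\|x\|^2\big)$$
is jointly concave in $(x,z)$. Thus $G_k$ has the $2K$-Lipschitz gradient
$$g=\nabla G_k(x)=2K\big(z_k(x)-x\big).$$

Optimality in (4.1) and concavity of $F_k-\|\cdot\|^2$ imply that $g$ satisfies (2.1) at $z=z_k(x)$. Taking $w=-g/2$ there and using P3 gives $\|g\|\le2\|z-v_k\|$. Hence $\|z-x\|\le\|z-v_k\|/K$, and in particular

$$\|z_k(x)-v_k\|\ge\tfrac12\|x-v_k\|. \tag{4.2}$$

Let $\rho$ be a smooth, radially nonincreasing probability density supported in the unit ball. Put $\rho_\delta=\delta^{-3}\rho(\cdot/\delta)$ and $\bar G_k=G_k*\rho_\delta$. We write $\Delta$ for the Laplacian.

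**Lemma 4.1.** *If $\delta$ is a sufficiently small absolute constant and $\|x-v_k\|\ge1$, then*
$$\|\nabla\bar G_k(x)\|>2\delta\quad\text{or}\quad\Delta\bar G_k(x)<-6 .$$

*Proof.* Suppose that both inequalities fail. Put $g=\nabla G_k(x)$, $z=z_k(x)$ and
$$V(u)=G_k(x)+g^Tu+2\|u\|^2-G_k(x+u),\qquad X=\int V\,\|\nabla\rho_\delta\|\,du .$$
The function $V$ is convex and vanishes with its gradient at zero. Thus $u^T\nabla V(u)\ge V(u)\ge0$. Integration by parts gives
$$\Delta\bar G_k(x)=12+\int\nabla\rho_\delta^T\nabla V\,du\le12-X/\delta,$$
$$\nabla\bar G_k(x)=g+\int V\,\nabla\rho_\delta\,du .$$
Therefore

$$X\le18\delta\quad\text{and}\quad\|g\|\le20\delta\le\tfrac12. \tag{4.3}$$

By (4.2) and P4, some vector of norm at least $\frac12$ also satisfies (2.1) at $z$. A convex combination of it with $g$ gives a vector $g'$ that satisfies (2.1) and has $\|g'\|=\frac12$.

Let $\|u\|\le\delta$ and $e=x+u-z$. Then
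$$\begin{aligned}
G_k(x+u)&\le F_k(z)+\max_w\big[g'^Tw+\|w\|^2-K\|w-e\|^2\big]\\
&\le F_k(z)+g'^Te+2\|e\|^2+1/K .
\end{aligned}$$
Here $\|z-x\|\le1/K$ and $F_k(z)\le G_k(x)+1/K$. It follows that
$$G_k(x+u)\le G_k(x)+g'^Tu+C\delta^2,$$
with $C$ absolute. Using (4.3) and $V\ge0$, and enlarging $C$, we obtain
$$V(u)\ge\max(-g'^Tu,0)-C\delta^2.$$
Integration now yields
$$X\ge\tfrac12\int\max(u_1,0)\,\|\nabla\rho(u)\|\,du-C\delta\int\|\nabla\rho(u)\|\,du .$$
The first term is a positive absolute constant. This contradicts (4.3) for small $\delta$. $\square$

Fix such a $\delta$. We cannot answer with $\bar G_k$ itself, since it depends on infinitely many values of $G_k$. Let $G_k^h$ be the piecewise trilinear interpolant of $G_k$ on the lattice $h\mathbb Z^3$, and set
$$f_k=G_k^h*\rho_\delta .$$
We have $|G_k^h-G_k|\le CKh^2$, so the $j$-th derivative of $f_k-\bar G_k$ is at most a constant times $Kh^2\delta^{-j}$. We can therefore fix an absolute constant $h\le\delta$ such that

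$$\|\nabla f_k-\nabla\bar G_k\|\le\delta,\qquad|\Delta f_k-\Delta\bar G_k|\le3. \tag{4.4}$$

Since $\nabla G_k$ is $2K$-Lipschitz, there are also constants $M_j$, depending only on $j$, such that

$$\|\nabla^jf_k\|\le M_j\qquad(j\ge2). \tag{4.5}$$

Now play the game against the given method. In round $k$, answer with the value and derivatives of $f_k$ at $x_k$. Then pin $z_k(x')$ for every lattice point $x'$ with $\|x'-x_k\|\le1$. The number of such points is bounded by an absolute constant $m$. By P2 and (4.2), each pin is at distance at least $r$ from $v_k$, as required.

By P1, later functions $F_i$ do not exceed $F_k$ and agree with it at $z_k(x')$. The maximum in (4.1) is therefore unchanged, that is, $G_i(x')=G_k(x')$. These lattice values determine $f_k$ near $x_k$. Hence the single function $f=f_{N-1}$ reproduces every answer.

This function satisfies (4.5) and $f(0)-\inf f\le CNL^4$. By Lemma 4.1 and (4.4),

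$$\|\nabla f(x_k)\|>\delta\quad\text{or}\quad\lambda_{\min}(\nabla^2f(x_k))<-1\qquad(1\le k<N). \tag{4.6}$$

It remains to scale. For $p\ge1$, put
$$\hat f(x)=\frac{b^{p+1}}{M_{p+1}}f(x/b),\qquad b=B\epsilon^{1/p},$$
where $B$ is a large constant depending only on $p$. The $p$-th derivative of $\hat f$ is $1$-Lipschitz. For small $\epsilon$, its derivatives of orders $2,\dots,p$ are also bounded by one.

The two thresholds in (4.6) become
$$\frac{\delta B^p}{M_{p+1}}\,\epsilon\qquad\text{and}\qquad-\frac{B^{p-1}}{M_{p+1}}\,\epsilon^{(p-1)/p}.$$
We choose $B$ so that the first coefficient is at least one and, when $p\ge2$, so is the second. Finally, we take for $N$ the largest power of two with $Cb^{p+1}NL^4\le M_{p+1}$. This proves our second result.

**Theorem 4.2.** *For each integer $p\ge1$ there are $c_p,\epsilon_p>0$ with the following property. For every $\epsilon\in(0,\epsilon_p]$ and every deterministic method, there is a $C^\infty$ function $f$ on $\mathbb R^3$ with*
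$$f(0)-\inf f\le1,\qquad\|\nabla^jf\|\le1\quad(2\le j\le p+1),$$
*on which the method needs at least*
$$\frac{c_p\,\epsilon^{-(p+1)/p}}{\log^4(1/\epsilon)}$$
*evaluations to find*

- *a point satisfying (1.3), if $p\ge2$;*
- *a point satisfying (1.2) and $\lambda_{\min}(\nabla^2f)\ge-c_0$, if $p=1$, where $c_0=1/M_2$ is an absolute constant.*

## 5 Faster convergence in the plane

We now show that three variables are necessary. The algorithm adapts the trapping technique of Bubeck and Mikulincer (2024) and Hollender and Zampetakis (2023). We give the proof because we need it under AS.1 and for the test (1.3).

Let $p\ge1$ and $q=p+1$. Replace $f$ by $\epsilon^{-q/p}f(\epsilon^{1/p}x)$. The smoothness constant and the tolerances are then all equal to one, and
$$f(0)-\inf f\le D:=\epsilon^{-q/p}.$$
Constants in this section depend only on $p$.

**A local step.** From any $x$, one further evaluation either gives termination or gives a step $s$ with

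$$\tfrac18\le\|s\|\le1\quad\text{and}\quad f(x+s)\le f(x)-\|s\|/64. \tag{5.1}$$

For $p=1$, take $s=-\nabla f(x)/\|\nabla f(x)\|$. For $p\ge2$, let $T$ be the Taylor polynomial of degree $p$ at $x$, and minimize $T(x+s)+\frac14\|s\|^2$ over $\|s\|\le\frac18$. At an interior minimizer, the optimality conditions and Taylor's theorem give
$$\|\nabla f(x+s)\|\le\tfrac1{16}+8^{-p},\qquad\lambda_{\min}(\nabla^2f(x+s))\ge-\tfrac12-8^{1-p},$$
so the test holds. At a boundary minimizer, $f$ decreases by at least $\frac1{256}-\frac1{512}$, which is (5.1).

In any dimension, repeating this step recovers the known $O(D)$ bound. From now on, $n=2$.

**Sampling a rectangle.** In a rectangle with sides at most $d$, a bounded number of evaluations finds a point whose value is within $Cd^q$ of the minimum there. For $p\ge2$, minimize the Taylor polynomial at the centre over the rectangle. For $p=1$, use the best corner, since $f$ minus half the squared distance to the centre is concave.

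**Traps.** For an axis-parallel rectangle $\Omega$, let $\Omega^+$ be the rectangle enlarged by one on every side. Call $(\Omega,x,\alpha)$ a *trap* if $x\in\Omega$ and
$$f(y)+\alpha\|y-x\|>f(x)\quad\text{for all }y\in\Omega^+\setminus\Omega.$$
Call $x'\in\Omega^+$ *acceptable* if $f(x')+\alpha\|x'-x\|\le f(x)$. An acceptable point lies in $\Omega$, and $(\Omega,x',\alpha)$ is again a trap by the triangle inequality. We start from the trap
$$\Omega=[-128D,128D]^2,\qquad x=0,\qquad\alpha=1/128.$$

Let $R$ be the longer side of $\Omega$, and suppose that $R>1$ and $\alpha\le1$. Draw the two lines that cut this side perpendicularly into three equal parts. Define $d$ by
$$d^q=\theta R\big[(R/D)^{1/4}+R^{-1/4}\big],$$
where $\theta>0$ is a small constant. Cover the part of $\Omega^+$ within distance one of these lines by subrectangles of $\Omega^+$ with sides at most $d$, and sample each. Since $d\ge\theta^{1/q}$, this takes $O(1+R/d)$ evaluations.

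Let $x'$ be the lowest acceptable point among $x$ and the samples. Every sample $y'$ satisfies $f(y')+\alpha\|y'-x'\|\ge f(x')$, since it would otherwise be acceptable and lower. Every $y$ in the two strips therefore satisfies
$$f(y)+\alpha\|y-x'\|\ge f(x')-Cd^q-2d .$$

Cut $\Omega$ along the line farther from $x'$, which is at distance at least $R/6$, and keep the part $\Omega'$ containing $x'$. Then $(\Omega',x',\alpha')$ is a trap with
$$\alpha'=\alpha+7(Cd^q+2d)/R .$$

Repeat until $R\le1$. Every two stages multiply $R$ by at most $\frac23$, so the increases in $\alpha$ sum to $O(\theta^{1/q})$. We fix $\theta$ so that $\alpha\le1/64$ throughout. Since $1-5/(4q)>0$, the total cost is
$$O\Big(\sum_R\big[1+R^{1-1/q}(D/R)^{1/(4q)}\big]\Big)=O(D^{1-1/q})=O(\epsilon^{-1}).$$

To finish, sample the last rectangle $\Omega$ and move once more to the lowest acceptable point $x'$. As above, $f\ge f(x')-C$ on $\Omega$. Now take local steps. By (5.1), each step that does not terminate is acceptable, stays in $\Omega$ and reduces $f$ by at least $1/512$. There are thus only $O(1)$ such steps. The case $n=1$ follows by adding an unused variable.

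**Theorem 5.1.** *Let $n\le2$ and $0<\epsilon\le1$. There are deterministic methods that use $O(\epsilon^{-1})$ evaluations to reach (1.2) under AS.1, and to reach (1.3) under AS.$p$ for each fixed $p\ge2$.*

## 6 Conclusions

For approximate second-order critical points, we have determined in which dimensions a deterministic method can improve on the exponent $3/2$ of cubic regularization. It can in one and two variables, and in no others. The same is true of the exponent $(p+1)/p$ of the higher-order methods, and of the exponent two of steepest descent for first-order critical points under AS.1.

Unlike the examples of Cartis et al. (2009), ours depend on $\epsilon$. They also depend on the method, and we claim nothing for randomized algorithms. Indeed, Ou et al. (2027) show that randomization lowers the three-dimensional exponent for Lipschitz continuous gradients. We do not know whether any logarithmic factor is necessary in our bounds.

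The main remaining question concerns (1.2) alone, in three variables, under a two-sided Lipschitz condition. Theorem 4.2 restricts the possible answers. A deterministic method that beats $\epsilon^{-2}$ by a power of $\epsilon$ on functions with $1$-Lipschitz gradient must, on some of them, stop at a point where the Hessian has an eigenvalue below a fixed negative constant.
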